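\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MIS}{\mathtt{MIS}}
\newcommand{\Acc}{\mathtt{Acc}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\tq}{\bar{\theta}}
\newcommand{\tn}{\hat{\theta}_n}

\title{An Elementary Proof of the Membership Inference\\
Security Rate for Quantized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restricting a model to finitely many parameter values can limit what it
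reveals about its training set. Aubinais, Formont, Piantanida and Gassiat
proved that the Membership Inference Security (MIS) of a quantized empirical
loss minimizer tends to one, at an exponential rate given by the means and
variances of loss differences. Their proof combines a divergence formula for
the MIS, a central limit theorem in Hilbert space, a moderate deviation
principle in Banach space, and a quadratic minimization. We prove the same
theorem, with the same constant, using none of these. The main step is
Markov's inequality for the function $e^y-1-y$, a device borrowed from the
literature on matrix concentration and applied here to real random variables.
The proof is self-contained. It also shows that the two structural assumptions
on the limiting covariance can be dropped, and that one exponential moment
suffices.
\end{abstract}

\section{INTRODUCTION}

Quantization stores the parameters of a model with few bits, so that the
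released model belongs to a finite codebook. It is mainly used to save memory
and computation, but it also bears on privacy: when almost all datasets lead
to the same codeword, that codeword says little about any single record.

Aubinais, Formont, Piantanida and Gassiat~\cite{AFPG} quantified this effect
through Membership Inference Security (MIS), which measures resistance to the
best Membership Inference Attack (MIA). Their main theorem bounds the rate at
which the MIS tends to one, and it motivates the indicator with which they
rank quantizers. Two features make the theorem delicate. The gap between the
two smallest expected losses vanishes as the sample size grows, and the number
of codewords may tend to infinity. They handle both by viewing all the loss
differences as one random vector in $\ell_2$ and applying limit theorems for
such vectors.

In this paper we treat the codewords one at a time. We bound the probability
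of selecting each suboptimal codeword by a common exponential factor times a
weight close to its variance. The weights have a bounded sum, so the size of
the codebook never appears.

\subsection{Our contributions}

\begin{itemize}
\item We give a short proof of the main theorem of~\cite{AFPG}
(Theorem~\ref{thm:main}). It uses Taylor's formula, the inequalities of Markov,
Jensen and Cauchy--Schwarz, and the definition of tightness. No result from
the papers we cite is invoked.
\item The proof needs fewer assumptions. The limiting covariance may be
singular or have infinite rank, its off-diagonal entries need not even exist,
and the exponential moment is needed at a single exponent.
\end{itemize}

\subsection{Related work}

\paragraph{Membership inference and quantization.}
MIAs against learned models were studied by Shokri et al.~\cite{SSSS}, and the
MIS was introduced by Aubinais, Gassiat and Piantanida~\cite{AGP}. The only
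earlier proof of the theorem that we know of is the original one~\cite{AFPG}.
It starts from the $f$-divergence formula of~\cite{AGP} and passes through
total variation to bound $1-\MIS$ by twice the probability of missing the best
codeword. That probability is then estimated by a central limit theorem
from~\cite{AG} and the moderate deviation theorem of de Acosta~\cite{dA}.
Finally, the rate function is minimized with a Schur complement identity. We
keep their reduction to the probability of missing the best codeword, which we
derive directly from the definition of the MIS, and replace the remaining
steps.

\paragraph{Dimension-free concentration.}
We take the function $e^y-1-y$ from Hsu, Kakade and Zhang~\cite{HKZ}, who used
it to replace the dimension by a trace in tail bounds for random matrices.
Their Example~1 applies this to a supremum of sub-Gaussian variables. The
convexity step in our proof follows Minsker's refinement
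\cite[proof of Theorem~3.1]{Min}; see also Tropp~\cite[Chapter~7]{Tro}. Our
Proposition~\ref{prop:tail} is the diagonal case of that method, carried out
under an exponential moment condition. In this case no matrix inequality is
needed. The method is theirs, and our contribution is to show that it yields
the theorem of~\cite{AFPG} with its exact constant.

\paragraph{Selection of the best alternative.}
The probability that sample means select the wrong population is a classical
object in simulation. Glynn and Juneja~\cite{GJ} study it by large deviations
for fixed gaps. Dong and Zhu~\cite{DZ} study two populations with a vanishing
gap by moderate deviations. In both analyses the number of alternatives is
fixed.

\section{BACKGROUND AND NOTATIONS}

\subsection{Notations}

Let $z_0,z_1,\dots,z_n$ be independent with law $P$ on a space $\mathcal Z$,
and let $z$ denote a generic variable with this law. A learning procedure
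$\gA$ outputs a parameter $\tn=\gA(z_1,\dots,z_n)\in\Theta$. The point $z_0$
is held out. The loss is a measurable function
$\ell:\Theta\times\mathcal Z\to\mathbb R^+$. We write $\|\cdot\|$ for the norm
of $\ell_2$, and embed finite vectors in $\ell_2$ by appending zeros. By
convention, $\log0=-\infty$ and $-1/0=-\infty$.

\subsection{MIA accuracy}

An MIA is a measurable map $\phi:\Theta\times\mathcal Z\to\{0,1\}$, where $1$
stands for ``member''. With probability $\eta\in(0,1)$ it is tested on $z_J$,
where $J$ is uniform on $\{1,\dots,n\}$ and independent of everything else.
Otherwise it is tested on $z_0$. True positives receive a weight $\lambda>0$.
Put $a=1-\eta$ and $b=\lambda\eta$.

\begin{definition}[Accuracy]
The accuracy of $\phi$ is
\[
\Acc_n(\phi;P,\gA)\coloneqq
a\,\PP\big(\phi(\tn,z_0)=0\big)+b\,\PP\big(\phi(\tn,z_J)=1\big).
\]
\end{definition}

\subsection{Membership inference security (MIS)}

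We use the normalization given in the supplementary materials of~\cite{AFPG}.

\begin{definition}[MIS \cite{AGP}]
The MIS of $\gA$ is
\[
\MIS_n(P,\gA)\coloneqq
\frac{a+b-\sup_\phi\Acc_n(\phi;P,\gA)}{\min(a,b)}.
\]
\end{definition}

The two constant attacks have accuracies $a$ and $b$, and no attack exceeds
$a+b$. Hence the MIS lies in $[0,1]$.

\section{THE MIS RATE FOR QUANTIZED PROCEDURES}

\subsection{Quantization}

A quantizer $\gQ_n$ maps $\Theta$ to a deterministic codebook
$\bar\Theta_n=\{\tq_1^n,\dots,\tq_{K_n}^n\}\subseteq\Theta$. The codewords have
finite expected losses $\E\,\ell(\tq_k^n,z)$ and are listed so that these are
nondecreasing in $k$. As in the proof in~\cite{AFPG}, the \textbf{quantized
learning procedure} $\gA_{\gQ_n}$ minimizes the empirical loss over the
codebook:
\begin{equation}\label{eq:erm}
\tn\in\operatorname*{arg\,min}_{\theta\in\bar\Theta_n}\
\frac1n\sum_{j=1}^n\ell(\theta,z_j).
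\end{equation}
Ties may be broken by any measurable rule. For $2\le k,l\le K_n$, define the
loss differences, the \textbf{loss gaps} and the \textbf{loss variabilities} by
\[
L_k^n(z)=\ell(\tq_k^n,z)-\ell(\tq_1^n,z),\qquad
\delta_k^n=\E\,L_k^n(z),\qquad
\rho_{k,l}^n=\Cov\big(L_k^n(z),L_l^n(z)\big).
\]
Assumption (A1) below implies that $\delta_2^n>0$ for large $n$, and we consider
only such $n$. We rescale the differences so that each has mean $\delta_2^n$:
\[
X_k^n(z)=\frac{\delta_2^n}{\delta_k^n}\,L_k^n(z),\qquad
X^n=\big(X_k^n(z)\big)_{2\le k\le K_n}\in\ell_2 .
\]

\subsection{Asymptotic theorem}

The assumptions of~\cite{AFPG} are the following.

\begin{description}
\item[(A1)] $\delta_2^n\to0$ and $\sqrt n\,\delta_2^n\to\infty$.
\item[(A2)]
a) For fixed $k,l$, the sequences $\rho_{k,l}^n$ and $\delta_2^n/\delta_k^n$
converge, to $\rho_{k,l}$ and $c_k$ respectively. Write
$\sigma_k^2=\rho_{k,k}$.\\
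b) For some finite $K$, $c_k^2\sigma_k^2=0$ whenever $k>K$.\\
c) The matrix $\Lambda=(c_kc_l\rho_{k,l})_{2\le k,l\le K}$ is invertible.
\item[(A3)] $\sup_n\E\,e^{t\|X^n\|}<\infty$ for every $t>0$.
\item[(A4)] The sequence $(X^n)_n$ is tight in $\ell_2$.
\end{description}

If $K_n$ does not tend to infinity, the limits are taken along those $n$ for
which the indices exist, and indices that exist for only finitely many $n$ are
ignored. We need only the following consequences of (A2) and (A3).

\begin{description}
\item[(A2$'$)] For fixed $k$, $\rho_{k,k}^n\to\sigma_k^2$ and
$\delta_2^n/\delta_k^n\to c_k$.
\item[(A3$'$)] There are $t>0$ and $M<\infty$ with $\E\,e^{t\|X^n\|}\le M$ for
all $n$.
\end{description}

\begin{theorem}\label{thm:main}
Assume \textup{(A1), (A2$'$), (A3$'$)} and \textup{(A4)}. Then
$v\coloneqq\sup_kc_k^2\sigma_k^2$ is finite, and
\[
\limsup_{n\to\infty}\frac{1}{n(\delta_2^n)^2}
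\log\big(1-\MIS_n(P,\gA_{\gQ_n})\big)\le-\frac1{2v}<0 .
\]
\end{theorem}

Under (A2)~b) the supremum is a maximum, so Theorem~\ref{thm:main} contains
the theorem of \cite[Section~3.2]{AFPG}. The complete proof is in
Appendix~\ref{app:proof}.

\subsection{Why the size of the codebook does not matter}

An attack learns nothing from a constant output, so it is enough to bound the
probability that some codeword $k\ge2$ does at least as well as $\tq_1^n$ on
the sample. Multiplying the worst Chernoff bound by $K_n$ does not suffice,
because $\log K_n$ may be much larger than $n(\delta_2^n)^2$
(Example~\ref{ex:large}).

For a centered sum $S$, Chernoff's method uses $\E\,e^{sS}$, which is at least
$1$ however small the variance is. The function $g(y)=e^y-1-y$ is also
nonnegative and grows like $e^y$, but $\E\,g(sS)=\E\,e^{sS}-1$. Removing this
$1$ makes the bound for codeword $k$ proportional to a weighted variance of
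$X_k^n$. By (A3$'$), the sum of these over $k$ is bounded.

\section{CONCLUSION, LIMITATIONS AND PERSPECTIVES}

The MIS rate of~\cite{AFPG} follows from a union bound weighted by variances.
The sum of the variances affects only a prefactor, the largest variance sets
the exponent, and correlations between codewords play no role.

The proof also shows where each assumption enters. Conditions (A2$'$) and (A4)
serve only to bound the largest variance in the limit. That variance equals
$(\delta_2^n)^2/(2r_{\gQ_n})$, where
$r_{\gQ_n}=\frac12\min_{k\ge2}(\delta_k^n)^2/\rho_{k,k}^n$ is the MIS indicator
of~\cite{AFPG}. So, under (A1) and (A3$'$) alone,
Propositions~\ref{prop:mis} and~\ref{prop:tail} give the bound of
Theorem~\ref{thm:main} with $1/(2v)$ replaced by
$\liminf_nr_{\gQ_n}/(\delta_2^n)^2$.

Like the original theorem, ours bounds the leakage from above only. It also
concerns the procedure~\eqref{eq:erm}: the conclusion can fail if an
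unconstrained minimizer is rounded by an arbitrary quantizer
(Example~\ref{ex:round}). Extending it to such procedures would require
assumptions on the rounding map as well as on the codebook.

\begin{thebibliography}{99}

\bibitem{AG}
A.~Araujo and E.~Gin\'e.
\emph{The Central Limit Theorem for Real and Banach Valued Random Variables}.
Wiley, 1980.

\bibitem{AFPG}
E.~Aubinais, P.~Formont, P.~Piantanida and E.~Gassiat.
An indicator of membership inference security in post-training quantized
models. \emph{AISTATS}, PMLR 300:649--657, 2026. arXiv:2502.06567.

\bibitem{AGP}
E.~Aubinais, E.~Gassiat and P.~Piantanida.
Fundamental limits of membership inference attacks on machine learning models.
\emph{Journal of Machine Learning Research}, 2025. arXiv:2310.13786.

\bibitem{dA}
A.~de Acosta.
Moderate deviations and associated Laplace approximations for sums of
independent random vectors.
\emph{Transactions of the American Mathematical Society}, 329:357--375, 1992.

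\bibitem{DZ}
J.~Dong and Y.~Zhu.
Three asymptotic regimes for ranking and selection with general sample
distributions. arXiv:1705.05999, 2017.

\bibitem{GJ}
P.~Glynn and S.~Juneja.
A large deviations perspective on ordinal optimization.
\emph{Proceedings of the Winter Simulation Conference}, 577--585, 2004.

\bibitem{HKZ}
D.~Hsu, S.~M.~Kakade and T.~Zhang.
Dimension-free tail inequalities for sums of random matrices.
arXiv:1104.1672, 2011.

\bibitem{Min}
S.~Minsker.
On some extensions of Bernstein's inequality for self-adjoint operators.
\emph{Statistics \& Probability Letters}, 127:111--119, 2017. arXiv:1112.5448.

\bibitem{SSSS}
R.~Shokri, M.~Stronati, C.~Song and V.~Shmatikov.
Membership inference attacks against machine learning models.
\emph{IEEE Symposium on Security and Privacy}, 2017.

\bibitem{Tro}
J.~A.~Tropp.
An introduction to matrix concentration inequalities.
\emph{Foundations and Trends in Machine Learning}, 8(1--2), 2015.
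arXiv:1501.01571.

\end{thebibliography}

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Set
\[
\delta=\delta_2^n,\qquad
q_n=\PP\big(\tn\ne\tq_1^n\big),\qquad
v_n=\max_{2\le k\le K_n}\Var(X_k^n).
\]
We begin with the reduction to $q_n$.

\begin{proposition}\label{prop:mis}
We have $1-\MIS_n(P,\gA_{\gQ_n})\le2q_n$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mis}]
Replacing $\tn$ by $\tq_1^n$ changes the probability of an event by at most
$q_n$. Hence, for every attack $\phi$,
\begin{align*}
\frac{a+b-\Acc_n(\phi;P,\gA_{\gQ_n})}{\min(a,b)}
&\ge\PP\big(\phi(\tn,z_0)=1\big)+\PP\big(\phi(\tn,z_J)=0\big)\\
&\ge\PP\big(\phi(\tq_1^n,z_0)=1\big)+\PP\big(\phi(\tq_1^n,z_J)=0\big)-2q_n .
\end{align*}
The last line equals $1-2q_n$, since $z_0$ and $z_J$ both have law $P$.
\end{proof}

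The next two propositions bound $q_n$ in terms of $v_n$, and $v_n$ in terms
of $v$.

\begin{proposition}\label{prop:tail}
Assume \textup{(A1)} and \textup{(A3$'$)}. For every fixed $u>\limsup_nv_n$, we
have $q_n=O\big(e^{-n\delta^2/(2u)}\big)$.
\end{proposition}

\begin{proposition}\label{prop:var}
Assume \textup{(A2$'$), (A3$'$)} and \textup{(A4)}. Then
$\limsup_nv_n\le v<\infty$.
\end{proposition}

Together, the three propositions give, for every $u>v$,
\[
\log\big(1-\MIS_n(P,\gA_{\gQ_n})\big)\le-\frac{n\delta^2}{2u}+O(1).
\]
Divide by $n\delta^2$, which tends to infinity, take the upper limit, and let
$u\downarrow v$. This gives Theorem~\ref{thm:main}.

In the two remaining proofs we write $X=X^n$ and $Y=\E X-X$, so that
$Y_k=\delta-X_k$ for $2\le k\le K_n$. Since $\|Y\|\le\|X\|+\E\|X\|$,
condition (A3$'$) and Jensen's inequality give $\E\,e^{t\|Y\|}\le M^2$.
Exponentials dominate powers, so there is a constant $C=C(t,M)$ such that, for
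all $n$,
\begin{equation}\label{eq:moments}
\E\|X\|^4\le C,\qquad
\E\Big[\big(\|Y\|^2+\|Y\|^3\big)e^{t\|Y\|/2}\Big]\le C .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Put
\[
s=\frac{\delta}{u},\qquad x=\frac{n\delta^2}{u},\qquad
w_k=\E\big[Y_k^2e^{s|Y_k|}\big],\qquad S_k=\sum_{j=1}^nY_k(z_j).
\]
By (A1), $s\to0$ and $x\to\infty$. Take $n$ large enough that $s\le t/2$,
$v_n+Cs\le u$ and $x\ge2$. From~\eqref{eq:moments} and $e^y\le1+ye^y$ we get
\begin{equation}\label{eq:weights}
\sum_kw_k\le C,\qquad w_k\le\E\,Y_k^2+Cs\le u .
\end{equation}

Let $g(y)=e^y-1-y$. This function increases on $[0,\infty)$, and Taylor's
formula gives $0\le g(y)\le y^2e^{|y|}/2$ for all real $y$. As $Y_k$ is
centered,
\[
\E\,e^{sY_k}=1+\E\,g(sY_k)\le1+s^2w_k/2\le e^{s^2w_k/2}.
\]
Using $\E S_k=0$, the independence of the $z_j$, and $ns^2=x/u$, we obtain
\begin{equation}\label{eq:key}
\E\,g(sS_k)=\big(\E\,e^{sY_k}\big)^n-1
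\le e^{(w_k/u)(x/2)}-1
\le\frac{w_k}{u}\big(e^{x/2}-1\big).
\end{equation}
The last step is the convexity of the exponential, since $w_k/u\in[0,1]$.

If $\tn=\tq_k^n$ with $k\ge2$, then $\sum_jX_k(z_j)\le0$ by~\eqref{eq:erm},
that is, $sS_k\ge x$. Markov's inequality, \eqref{eq:key}
and~\eqref{eq:weights} now give
\[
q_n\le\sum_k\PP(sS_k\ge x)
\le\sum_k\frac{\E\,g(sS_k)}{g(x)}
\le\frac Cu\,\frac{e^{x/2}}{g(x)}
\le\frac{2C}{u}\,e^{-x/2},
\]
because $g(x)\ge e^x/2$ for $x\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
For fixed $k$, (A2$'$) gives
$\Var(X_k^n)=(\delta_2^n/\delta_k^n)^2\rho_{k,k}^n\to c_k^2\sigma_k^2$.
All these variances are at most $\E\|X\|^2\le\sqrt C$, so $v\le\sqrt C$.

Let $\varepsilon>0$. By (A4) there is a compact set $H\subset\ell_2$ with
$\PP(X^n\notin H)\le\varepsilon^2$ for all $n$. Cover $H$ by finitely many
balls of radius $\sqrt\varepsilon/2$. The coordinates of each center tend to
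zero, so there is an $m$ such that $h_k^2\le\varepsilon$ for all $h\in H$ and
$k>m$. For all $n$ and all $k>m$, the Cauchy--Schwarz inequality
and~\eqref{eq:moments} give
\[
\Var(X_k^n)\le\E\big[(X_k^n)^2\big]
\le\varepsilon+\E\big[\|X^n\|^2\,\mathbf 1_{\{X^n\notin H\}}\big]
\le(1+\sqrt C)\,\varepsilon .
\]
The finitely many variances with $k\le m$ have limits at most $v$. Therefore
$\limsup_nv_n\le\max\{v,(1+\sqrt C)\varepsilon\}$, and we let
$\varepsilon\downarrow0$.
\end{proof}

\section{Two examples on the setting}

These examples are not used in the proof. In both, $z$ is uniform on
$\{-1,1\}$.

\begin{example}[A large codebook]\label{ex:large}
Let $\Theta=\{(\alpha,\beta):\alpha\ge|\beta|\}$ and
$\ell((\alpha,\beta),z)=\alpha+\beta z$. For $n\ge3$, put
$\delta=\sqrt{(\log\log n)/n}$ and $K_n=\lceil1/\delta\rceil$, and take
\[
\tq_1^n=(1,0),\qquad\tq_2^n=(1+\delta,1),\qquad
\tq_k^n=(1+\delta,\delta/k)\quad(3\le k\le K_n).
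\]
Every gap equals $\delta$, and
$\|X^n-(z,0,0,\dots)\|^2\le4\delta^2K_n\to0$. Hence (A1)--(A4) hold with $K=2$
and $\Lambda=(1)$. However, $\log K_n\sim\frac12\log n$, whereas
$n\delta^2=\log\log n$.
\end{example}

\begin{example}[Arbitrary rounding]\label{ex:round}
Let $\Theta=[-1,1]$, $\ell(\theta,z)=(\theta-z)^2$ and
$\varepsilon_n=n^{-1/4}/2$. Take the codebook $\tq_1^n=-1/2$,
$\tq_2^n=1/2+\varepsilon_n$. Then
$L_2^n(z)=\varepsilon_n+\varepsilon_n^2-2(1+\varepsilon_n)z$, so (A1)--(A4)
hold, and $n(\delta_2^n)^2\sim\sqrt n/4$.

In place of~\eqref{eq:erm}, compute the unconstrained minimizer
$\frac1n\sum_jz_j$, and round it to $\tq_2^n$ if it is positive and to
$\tq_1^n$ otherwise. For odd $n$ the output reveals the majority sign. Take
$a=b$, and consider the attack that answers ``member'' when the test point has
that sign. Its false positive rate is $1/2$. Its true positive rate is
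$(1+\tau_n)/2$, where
\[
\tau_n=\PP(z_2+\dots+z_n=0)\sim\sqrt{2/(\pi n)} .
\]
Thus $1-\MIS_n\ge\tau_n/2$ for odd $n$, and for this procedure the upper limit
in Theorem~\ref{thm:main} equals $0$. So the assumptions (A1)--(A4), which
depend on the quantizer only through its codebook, do not suffice
without~\eqref{eq:erm}.
\end{example}

\end{document}
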